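\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the central limit theorem for the\\ directional-linear integrated squared error}
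\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the central limit theorem of Garc\'ia-Portugu\'es, Crujeiras and Gonz\'alez-Manteiga for the integrated squared error in directional-linear kernel density estimation. The error is kept as a single squared norm and compared with that of a Gaussian vector. This settles the three bandwidth regimes at once, under the original assumptions. The variance constant is read off from three steps of a random walk. The explicit centring offered at the end of the original statement turns out to fail for some admissible bandwidths. A version valid for all of them is proved, and the range of validity of the original one is determined.
\end{abstract}

\begin{flushleft}
\small\textbf{Keywords:} Directional data; Integrated squared error; Kernel density estimation; Lindeberg's method.
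\end{flushleft}

\section{Introduction}

The Integrated Squared Error (ISE) is a standard global measure of the accuracy of a kernel density estimator, and its limit law underlies many goodness-of-fit and independence tests. For Euclidean data, a Central Limit Theorem (CLT) for the ISE goes back to \cite{BR1973} and \cite{Hall1984}. For data on the $q$-dimensional sphere, kernel estimators are due to \cite{HWC1987} and \cite{Bai1988}, and the CLT to \cite{Zhao2001}. Observations made of a direction and a real number were considered by \cite{GP2013}. The CLT for their estimator is Theorem 1 of \cite{GP2015}, and it is the subject of this note.

The proof in \cite{GP2015} follows \cite{Hall1984}. The ISE is split into four terms, and Hall's theorem on degenerate $U$-statistics is extended, through the martingale CLT of \cite{Brown1971}, to allow for a linear part. Applying the extension takes six moment estimates, and three bandwidth regimes are distinguished. The variance comes from nested changes of variables on the sphere, with separate domination arguments for $q=1$ and $q\geq2$. General results such as those of \cite{deJong1987} and \cite{DP2019} offer alternatives to the martingale step, but they have substantial proofs of their own and leave the decomposition and the kernel integrals to be dealt with. \cite{PS2018} work directly with squared norms of averages in growing dimension, again by martingales.

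A different tradition applies the replacement method of \cite{Lindeberg1922} to nonlinear statistics (see \cite{Rotar1979} and \cite{Chatterjee2006}). The works closest to this note are \cite{Xu2014}, who compare the squared norm of a centred high-dimensional average with its Gaussian counterpart, and \cite{Huang2023}, who do the same for $U$-statistics of order two, degenerate or not. Lemma \ref{lem:clt} below is a variant of these comparisons, proved from scratch, and no novelty is claimed for the replacement idea.

The aim here is a proof that needs no decomposition of the ISE, no martingale or $U$-statistic theory, and no separate treatment of the regimes. It rests on two observations. First, the smoothing operator is a contraction with a kernel of bounded height. Together with the usual bias expansion, this controls every error in the replacement, so no fourth-order kernel integral has to be evaluated. Second, the kernel is the transition density of a random walk, and the variance integral is the mean of a bounded continuous function of its first three steps. Its limit then follows from weak convergence, for all $q$ at once. The three limit laws of the original theorem are obtained exactly as stated there. Its closing assertion, which replaces the mean of the ISE by an explicit expression, is false in that generality, and it is proved here with a corrected constant.

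Section \ref{sec:back} fixes the notation and describes the random walk. Section \ref{sec:clt} states the theorem and discusses its centring. The main proofs are in Appendix \ref{ap:main}, and the four lemmas they use are proved in Appendix \ref{ap:lem}.

\section{Background}
\label{sec:back}

Let $\Omega_q$ be the unit sphere of $\R^{q+1}$, $q\geq1$. Both its surface measure and its total area are written $\omega_q$, with $\omega_0=2$. Points of $\Omega_q\times\R$ are written $w=(\bx,z)$, and $dw=\omega_q(d\bx)\,dz$. The inner product and norm of $L^2(\Omega_q\times\R)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $R(u)=\int u^2$ over the domain of $u$. The letter $C$ stands for constants that do not depend on $n$.

For a function $J$ on $[0,\infty)$, put
\[
\lambda_{h,q}(J)=\omega_{q-1}\int_0^{2h^{-2}}\!\!J(r)r^{\frac q2-1}(2-h^2r)^{\frac q2-1}\,dr,\qquad
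\lambda_q(J)=2^{\frac q2-1}\omega_{q-1}\int_0^\infty\! J(r)r^{\frac q2-1}\,dr,
\]
and $b_q(J)=\lambda_q(rJ)/\lambda_q(J)$, where $rJ$ is the function $r\mapsto rJ(r)$. Given a directional kernel $L$, a linear kernel $K$ and bandwidths $h,g>0$, let $\mu_2(K)=\int z^2K(z)\,dz$ and
\[
m=\frac1{h^qg},\qquad
k\big((\bx,z),(\by,t)\big)=\frac{m}{\lambda_{h,q}(L)}\,L\Big(\frac{1-\bx^T\by}{h^2}\Big)K\Big(\frac{z-t}{g}\Big).
\]
If $W_i=(\bX_i,Z_i)$, $i=1,\ldots,n$, are independent with density $f$, the estimator of \cite{GP2013} and its ISE are
\[
\hat f_{h,g}=\frac1n\sum_{i=1}^nk(W_i,\cdot),\qquad I_n=\|\hat f_{h,g}-f\|^2.
\]

When $K$ is a symmetric density, $k$ is a symmetric transition density. Let $V_0,V_1,\ldots$ be the random walk it defines, and let $\E_w$ denote expectation given $V_0=w$. In the usual coordinates $\by=t\bx+(1-t^2)^{1/2}\beps$, with $\beps$ a unit vector of $\bx^\perp$, one has $\omega_q(d\by)=(1-t^2)^{q/2-1}\,dt\,\omega_{q-1}(d\beps)$. Setting $t=1-h^2\rho$ shows that a step from $(\bx,z)$ leads to
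\begin{equation}
V_1=(\bY,z+g\zeta),\qquad \bY=(1-h^2\rho)\bx+h\{\rho(2-h^2\rho)\}^{1/2}\beps. \label{eq:step}
\end{equation}
Here $\zeta$, $\beps$ and $\rho$ are independent, $\zeta$ has density $K$, $\beps$ is uniform on the unit sphere of $\bx^\perp$, and the law of $\rho$ is given by $\E J(\rho)=\lambda_{h,q}(JL)/\lambda_{h,q}(L)$. Note that $|\bY-\bx|^2=2h^2\rho$.

The smoothing operator is $Tu(w)=\ip{k(w,\cdot)}{u}=\E_wu(V_1)$, so that $\E\hat f_{h,g}=Tf$. It is self-adjoint and, by Jensen's inequality, a contraction for both the $L^2$ norm and the supremum norm.

Finally, $f$ is extended to $\bx\neq\mathbf0$ by $f(\bx,z)=f(\bx/|\bx|,z)$. Its gradient and Hessian in $\bx$ are $\nabla_\bx f$ and $\mathcal H_\bx f$, and its second derivative in $z$ is $f_{zz}$. On the sphere, $\Delta f=\mathrm{tr}[\mathcal H_\bx f]$ is the Laplace--Beltrami operator applied to $f(\cdot,z)$.

\section{Central limit theorem for the integrated squared error}
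\label{sec:clt}

\subsection{Main result}

The assumptions are those of \cite{GP2015}.
\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*}]
\item The extended density $f$ and its derivatives up to order three are bounded and uniformly continuous on $\Omega_q\times\R$.\label{a1}
\item The kernels $L$ and $K$ are nonnegative, bounded and continuous. $L$ is nonincreasing, with $0<\lambda_p(L),\lambda_p(L^2)<\infty$ for every $p\geq1$. $K$ is a symmetric density with $\mu_2(K)<\infty$.\label{a2}
\item The bandwidths $h=h_n$ and $g=g_n$ tend to zero, and $nh^qg\to\infty$.\label{a3}
\end{enumerate}
The constants are also theirs, with the first written in a compact form:
\begin{align*}
\phi(h,g)&=\Var[\psi(W_1)],\qquad \psi=\frac{2b_q(L)}{q}h^2\Delta f+\mu_2(K)g^2f_{zz},\\
\sigma^2&=R(f)\,R(K*K)\,\frac{\gamma_q}{\lambda_q(L)^{4}}\int_0^\infty r^{\frac q2-1}\Big\{\int_0^\infty\rho^{\frac q2-1}L(\rho)\varphi_q(r,\rho)\,d\rho\Big\}^2dr.
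\end{align*}
Here $\gamma_1=2^{-1/2}$ and $\varphi_1(r,\rho)=\sum_{\pm}L(r+\rho\pm2\sqrt{r\rho})$, while for $q\geq2$,
\[
\gamma_q=2^{\frac{3q}2-3}\omega_{q-1}\omega_{q-2}^2,\qquad
\varphi_q(r,\rho)=\int_{-1}^1(1-\theta^2)^{\frac{q-3}2}L(r+\rho-2\theta\sqrt{r\rho})\,d\theta.
\]

\begin{theo}[CLT for the directional-linear ISE]
\label{th:clt}
Under \ref{a1}--\ref{a3},
\begin{equation}
\frac{n\,(I_n-\E I_n)}{\{n\phi(h,g)+2\sigma^2(h^qg)^{-1}\}^{1/2}}\tod\mathcal N(0,1). \label{eq:clt}
\end{equation}
In particular:
\begin{enumerate}[label=\roman*.,ref=\textit{\roman*}]
\item if $n\phi(h,g)h^qg\to\infty$, then $n^{1/2}\phi(h,g)^{-1/2}(I_n-\E I_n)\tod\mathcal N(0,1)$;\label{i}
\item if $n\phi(h,g)h^qg\to0$, then $n(h^qg)^{1/2}(I_n-\E I_n)\tod\mathcal N(0,2\sigma^2)$;\label{ii}
\item if $n\phi(h,g)h^qg\to\delta\in(0,\infty)$, then $n(h^qg)^{1/2}(I_n-\E I_n)\tod\mathcal N(0,\delta+2\sigma^2)$.\label{iii}
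\end{enumerate}
In all these statements, $\E I_n$ may be replaced by
\begin{equation}
\|\E\hat f_{h,g}-f\|^2+\frac{\Lambda_hR(K)}{nh^qg},\qquad \Lambda_h=\frac{\lambda_{h,q}(L^2)}{\lambda_{h,q}(L)^2}. \label{eq:centre}
\end{equation}
\end{theo}

Unlike \ref{i}--\ref{iii}, statement (\ref{eq:clt}) does not require $n\phi(h,g)h^qg$ to have a limit.

\subsection{Centring in Theorem \ref{th:clt}}

In \cite{GP2015}, expression (\ref{eq:centre}) appears with the limit $\Lambda_0=\lambda_q(L^2)\lambda_q(L)^{-2}$ in place of $\Lambda_h$. The difference is small, but it multiplies a term that can be much larger than the fluctuations of $I_n$. The next result says exactly when it can be ignored.

\begin{coro}
\label{co:centre}
Under \ref{a1}--\ref{a3}, the limits in Theorem \ref{th:clt} remain true with $\Lambda_0$ in place of $\Lambda_h$ in (\ref{eq:centre}) if and only if
\begin{equation}
(\Lambda_h-\Lambda_0)^2=o\big(h^qg\,\{1+n\phi(h,g)h^qg\}\big). \label{eq:iff}
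\end{equation}
The condition $h^{4-q}=o\big(g\{1+n\phi(h,g)h^qg\}\big)$ is sufficient for (\ref{eq:iff}). For $q\neq2$ it is also necessary, since $\Lambda_h-\Lambda_0=c\,(q-2)h^2+O(h^4)$ for a constant $c>0$.
\end{coro}

Thus the original centring is valid, for instance, for $q\leq2$ and proportional bandwidths. For a counterexample, take $q=4$ and $h=g=n^{-1/6}$. Then \ref{a3} holds and $n\phi(h,g)h^qg=O(n^{-1/2})$, so case \ref{ii} applies. Using $\Lambda_0$ shifts the statistic by $(\Lambda_h-\Lambda_0)R(K)h^{-5/2}\sim2cR(K)h^{-1/2}$, and it therefore tends to $+\infty$ in probability for every admissible $f$, $L$ and $K$. On the circle, the choice $h=n^{-1/6}$, $g=h^4$ sends it to $-\infty$ in the same way.

\appendix

\section{Proofs of the main results}
\label{ap:main}

From now on, $\phi=\phi(h,g)$ and $n$ is large.

\begin{proof}[Proof of Theorem \ref{th:clt}]
Put $\xi_i=k(W_i,\cdot)-Tf$ and $a=n^{1/2}(Tf-f)$. Then
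\[
nI_n=\Big\|a+n^{-1/2}\sum_{i=1}^n\xi_i\Big\|^2,\qquad \ip{\xi_1}{u}=Tu(W_1)-\E\,Tu(W_1).
\]
We check the four conditions of Lemma \ref{lem:clt}. By Lemma \ref{lem:lambda}, $k\leq Cm$. Hence $k(W_1,\cdot)$ and $Tf$ are densities bounded by $Cm$, which gives \ref{c1}. Condition \ref{c2} holds because
\[
\E\ip{\xi_1}{u}^2\leq\int(Tu)^2f\leq\|u\|^2\sup f .
\]
By Lemma \ref{lem:bias}, $2\ip{\xi_1}{a}=n^{1/2}\{\psi(W_1)-\E\psi(W_1)+o(\phi^{1/2})\}$ uniformly, and this is at most $C(n\phi)^{1/2}$ in absolute value. Together with Lemma \ref{lem:var}, this yields
\[
s^2=4\E\ip{\xi_1}{a}^2+2\E\ip{\xi_1}{\xi_2}^2\sim n\phi+2\sigma^2m .
\]
So \ref{c3} holds, and so does \ref{c4} in view of \ref{a3}. Lemma \ref{lem:clt} now gives (\ref{eq:clt}), of which \ref{i}--\ref{iii} are special cases.

For the last assertion, $\|k(w,\cdot)\|^2=\Lambda_hR(K)m$ for every $w$, and therefore
\[
n\,\E I_n=\|a\|^2+\E\|\xi_1\|^2=n\|Tf-f\|^2+\Lambda_hR(K)m-\|Tf\|^2.
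\]
The final term is at most $R(f)=o(s)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:centre}]
Changing $\Lambda_h$ to $\Lambda_0$ adds the number $(\Lambda_h-\Lambda_0)R(K)m\,(n\phi+2\sigma^2m)^{-1/2}$ to the statistic in (\ref{eq:clt}). The limit is preserved if and only if this number tends to zero, which is (\ref{eq:iff}). Lemma \ref{lem:lambda}, applied to $L$ and $L^2$, gives
\[
\frac{\Lambda_h}{\Lambda_0}=1+\frac{q-2}{4}\{2b_q(L)-b_q(L^2)\}h^2+O(h^4).
\]
With $\rho_0$ as in that lemma, $b_q(L^2)-b_q(L)=\Cov[\rho_0,L(\rho_0)]/\E L(\rho_0)\leq0$, because $L$ is nonincreasing. Hence the expression in braces is positive.
\end{proof}

\section{Technical lemmas}
\label{ap:lem}

\subsection{CLT for the ISE}

The first lemma provides the asymptotic normality. The other two identify the two parts of the variance.

\begin{lem}
\label{lem:clt}
For each $n$, let $\xi_1,\ldots,\xi_n$ be independent, identically distributed, centred random elements of a separable real Hilbert space, let $a$ be a vector in that space, and let $m>0$. All of these may depend on $n$. Put $s^2=4\E\ip{\xi_1}{a}^2+2\E\ip{\xi_1}{\xi_2}^2$ and suppose that
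\begin{enumerate}[label=\textbf{\upshape C\arabic*}.,ref=\textbf{C\arabic*},itemsep=0pt]
\item $\|\xi_1\|^2\leq Cm$ almost surely;\label{c1}
\item $\E\ip{\xi_1}{u}^2\leq C\|u\|^2$ for all $u$;\label{c2}
\item $|\ip{\xi_1}{a}|\leq Cs$ almost surely;\label{c3}
\item $m\to\infty$, $m/n\to0$ and $m\leq Cs^2$.\label{c4}
\end{enumerate}
Then $Q=\|a+n^{-1/2}\sum_{i=1}^n\xi_i\|^2$ satisfies $(Q-\E Q)/s\tod\mathcal N(0,1)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
The covariance operator of $\xi_1$ has trace $\E\|\xi_1\|^2\leq Cm$, so it has an orthonormal basis of eigenvectors $e_l$. By \ref{c2}, its eigenvalues satisfy $0\leq\tau_l\leq C$. With $a_l=\ip{a}{e_l}$,
\[
s^2=\sum_l(4a_l^2\tau_l+2\tau_l^2).
\]
Let $G=\sum_l\tau_l^{1/2}N_le_l$, where the $N_l$ are independent standard normal variables. Then $G$ has the same covariance as $\xi_1$, so $Q'=\|a+G\|^2$ has the same mean as $Q$. Fix $t\in\R$ and put $\theta=t/s$, which tends to zero by \ref{c4}. Constants may depend on $t$.

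\medskip
\textit{The Gaussian case.} The variable $Q'-\E Q'$ is the sum of the independent terms $2a_l\tau_l^{1/2}N_l+\tau_l(N_l^2-1)$. By a Gaussian integral, the characteristic function of the $l$-th term at $\theta$ is
\[
\exp\Big\{-\ii\theta\tau_l-\frac12\log(1-2\ii\theta\tau_l)-\frac{2\theta^2a_l^2\tau_l}{1-2\ii\theta\tau_l}\Big\}
=\exp\Big\{-\frac{\theta^2}2(4a_l^2\tau_l+2\tau_l^2)\big(1+O(|\theta|)\big)\Big\},
\]
uniformly in $l$ since $\tau_l\leq C$. Multiplying over $l$ gives $\E e^{\ii\theta(Q'-\E Q')}\to e^{-t^2/2}$.

\medskip
\textit{Replacement.} It remains to show that $\E e^{\ii\theta Q}-\E e^{\ii\theta Q'}\to0$. Take independent copies $G_1,\ldots,G_n$ of $G$, independent of the $\xi_i$, and put
\[
F(u)=e^{\ii\theta\|a+u\|^2},\qquad S_j=n^{-1/2}(G_1+\cdots+G_{j-1}+\xi_{j+1}+\cdots+\xi_n).
\]
Since $n^{-1/2}\sum_jG_j$ has the law of $G$,
\begin{equation}
\E e^{\ii\theta Q}-\E e^{\ii\theta Q'}=\sum_{j=1}^n\big\{\E F(S_j+n^{-1/2}\xi_j)-\E F(S_j+n^{-1/2}G_j)\big\}. \label{eq:tele}
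\end{equation}
Let $\eta$ be either $\xi_j$ or $G_j$. Then $F(S_j+n^{-1/2}\eta)=F(S_j)e^{\ii(A+B)}$, where
\[
A=2\theta n^{-1/2}\ip{a+S_j}{\eta},\qquad B=\theta n^{-1}\|\eta\|^2 .
\]
The identity $e^{\ii(A+B)}=e^{\ii A}+\ii B+\ii B(e^{\ii A}-1)+e^{\ii A}(e^{\ii B}-1-\ii B)$ gives
\begin{equation}
\big|e^{\ii(A+B)}-(1+\ii A-A^2/2+\ii B)\big|\leq|A|^3+|AB|+B^2. \label{eq:taylor}
\end{equation}
Given $S_j$, the mean of the polynomial on the left depends only on the mean and covariance of $\eta$. Its contributions therefore cancel in (\ref{eq:tele}), and only the right side of (\ref{eq:taylor}) has to be bounded.

For both choices of $\eta$, $\E\|\eta\|^4\leq Cm^2$ and $\E\ip{a}{\eta}^4\leq Cs^4$. For $\xi_j$ this follows from \ref{c1} and \ref{c3}. For $G_j$ it follows from $\E\|G\|^4\leq3(\sum_l\tau_l)^2$ and $\E\ip{a}{G}^4=3(\sum_la_l^2\tau_l)^2$. Next, fourth cumulants add over independent summands and vanish for Gaussian ones. So for fixed $u$, by \ref{c1} and \ref{c2},
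\[
\E\ip{S_j}{u}^4\leq3\big(\E\ip{\xi_1}{u}^2\big)^2+n^{-1}\E\ip{\xi_1}{u}^4\leq C(1+m/n)\|u\|^4 .
\]
As $\eta$ is independent of $S_j$, \ref{c4} gives $\E\ip{S_j}{\eta}^4\leq Cm^2\leq Cs^4$. Hence
\[
\E A^4\leq Cn^{-2},\qquad \E B^2\leq Cm\,n^{-2}.
\]
By H\"older's inequality, (\ref{eq:tele}) is $O\big(n^{-1/2}+(m/n)^{1/2}+m/n\big)$, which tends to zero.
\end{proof}

The first half of the next proof is the familiar bias expansion, as in \cite{GP2013,GP2015}. The second half shows that its error is negligible relative to $\phi^{1/2}$. This needs an argument, because \ref{a1}--\ref{a3} include no nondegeneracy condition.

\begin{lem}
\label{lem:bias}
Under \ref{a1}--\ref{a3}, $\phi>0$ and, uniformly on $\Omega_q\times\R$,
\[
2T(Tf-f)=\psi+o(\phi^{1/2}),\qquad \psi=O(\phi^{1/2}).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
\textit{Expansion.} Let $D=V_1-w$ be the step in (\ref{eq:step}), so that $|D|^2=2h^2\rho+g^2\zeta^2$. Expand $f(w+D)-f(w)$ to second order. By \ref{a1} and homogeneity, the derivatives of $f$ up to order three are bounded on $\{|\bx|\geq1/2\}$, a set which contains the segment $[w,w+D]$ when $|D|\leq1$. So the remainder is at most $C|D|^3$ when $|D|\leq1$, and it is trivially at most $C|D|^2$ otherwise. Its mean is therefore bounded by
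\[
C\,\E\big[h^3\rho^{3/2}+g^2\zeta^2\min(1,g|\zeta|)\big]=o(h^2+g^2),
\]
by Lemma \ref{lem:lambda} and dominated convergence. Since $f$ is constant along rays, $\bx^T\nabla_\bx f=0$ and $\bx^T(\mathcal H_\bx f)\bx=0$. Also $\E\zeta=0$, $\E\beps=\mathbf0$ and $\E\beps\beps^T=(\mathbf I-\bx\bx^T)/q$. The Taylor polynomial thus has mean
\[
\frac{h^2}{2q}\,\E[\rho(2-h^2\rho)]\,\Delta f(w)+\frac{g^2}{2}\mu_2(K)f_{zz}(w),
\]
and Lemma \ref{lem:lambda} gives $2(Tf-f)=\psi+o(h^2+g^2)$ uniformly. Moreover, $|D|\to0$ in probability, with a law that does not depend on $w$. Hence $Tu\to u$ uniformly for the bounded, uniformly continuous functions $u=\Delta f$ and $u=f_{zz}$. It follows that
\begin{equation}
2T(Tf-f)=\psi+o(\varepsilon),\qquad\psi=O(\varepsilon), \label{eq:bias}
\end{equation}
with $\varepsilon=h^2+g^2$. If $f$ does not depend on $\bx$, the same computation with $D=(\mathbf0,g\zeta)$ gives (\ref{eq:bias}) with $\varepsilon=g^2$, and we use this value instead. It remains to prove $\varepsilon^2\leq C\phi$.

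\medskip
\textit{Nondegeneracy.} Let $u=\alpha\Delta f+\beta f_{zz}$, with $\alpha,\beta\geq0$ and $\alpha+\beta=1$, and suppose that $\Var[u(W_1)]=0$. By continuity, $u$ is constant on $\{f>0\}$. On $\{f=0\}$, which consists of minima of $f$, we have $u\geq0$. As $\Omega_q\times\R$ is connected, $u$ does not change sign. Neither does
\[
\int_{\Omega_q}u(\bx,z)\,\omega_q(d\bx)=\beta f_Z''(z),
\]
where $f_Z$ is the density of $Z_1$. A density cannot be convex or concave on the whole line, so $\beta=0$. Then $u=\Delta f$ has constant sign and integrates to zero over each sphere, so it vanishes. Harmonic functions on $\Omega_q$ are constant, so $f$ does not depend on $\bx$.

Consequently, if $f$ depends on $\bx$, then $\Var[u(W_1)]$ has a positive minimum over the compact set of pairs $(\alpha,\beta)$, and $(h^2+g^2)^2\leq C\phi$. If it does not, then $\phi=\mu_2(K)^2g^4\,\Var[f_{zz}(W_1)]$, and this variance is positive by the case $\beta=1$.
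\end{proof}

\begin{lem}
\label{lem:var}
Under \ref{a1}--\ref{a3}, $0<\sigma^2<\infty$, and $\xi_i=k(W_i,\cdot)-Tf$ satisfies $\E\ip{\xi_1}{\xi_2}^2\sim\sigma^2m$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The two-step transition density of the walk is $k_2(w,w')=\ip{k(w,\cdot)}{k(w',\cdot)}$. Since $0\leq Tf\leq\sup f$, we have $|\ip{\xi_1}{\xi_2}-k_2(W_1,W_2)|\leq C$. As $m\to\infty$, it suffices to show that $\sigma^2$ is positive and is the limit of
\begin{equation}
\frac{\E k_2(W_1,W_2)^2}{m}=\frac1m\iint f(w)k_2(w,w')f(w')k_2(w',w)\,dw'dw=\int f(w)\,\E_w\Big[f(V_2)\frac{k(V_3,w)}m\Big]dw. \label{eq:walk}
\end{equation}

Fix $w=(\bx,z)$. Let $\bY_j$ be the directional part of $V_j$, and let $\rho_j,\beps_j,\zeta_j$ be the variables in (\ref{eq:step}) for the $j$-th step. Then
\begin{equation}
\frac{k(V_3,w)}{m}=\frac1{\lambda_{h,q}(L)}\,L\Big(\frac{|\bY_3-\bx|^2}{2h^2}\Big)K(\zeta_1+\zeta_2+\zeta_3). \label{eq:return}
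\end{equation}
Generate $\beps_j$ by projecting an independent standard normal vector of $\R^{q+1}$ onto $\bY_{j-1}^\perp$ and normalizing. Let $\beps_j^0$ be obtained from the same vector with $\bx^\perp$ in place of $\bY_{j-1}^\perp$. By Lemma \ref{lem:lambda} the $\rho_j$ are bounded in probability. So $V_j\to w$ in probability for $j\leq3$, and hence $\beps_j-\beps_j^0\to\mathbf0$ in probability. Thus, by (\ref{eq:step}),
\[
\frac{\bY_3-\bx}{h}=\sum_{j=1}^3(2\rho_j)^{1/2}\beps_j^0+o_{\mathbb P}(1).
\]
Identify $\bx^\perp$ with $\R^q$. By Lemma \ref{lem:lambda} and polar coordinates, the three independent vectors $((2\rho_j)^{1/2}\beps_j^0,\zeta_j)$ converge in law to independent vectors $U_j$ with the bounded, even density
\[
\kappa(\bu,t)=\lambda_q(L)^{-1}L(|\bu|^2/2)K(t),\qquad(\bu,t)\in\R^q\times\R .
\]
Because $f$, $L$ and $K$ are bounded and continuous, (\ref{eq:return}) shows that the last expectation in (\ref{eq:walk}) is uniformly bounded and tends to
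\[
f(w)\,\E\kappa(U_1+U_2+U_3)=f(w)\int\kappa\cdot(\kappa*\kappa*\kappa)=f(w)R(\kappa*\kappa).
\]
So (\ref{eq:walk}) tends to $R(f)R(\kappa*\kappa)\in(0,\infty)$.

The formula for $\sigma^2$ is this number written in polar coordinates. Indeed, for $\bv\in\R^q$ with $|\bv|^2=2r$,
\[
\int_{\R^q}L(|\bu|^2/2)L(|\bu-\bv|^2/2)\,d\bu=c_q\int_0^\infty\rho^{\frac q2-1}L(\rho)\varphi_q(r,\rho)\,d\rho,
\]
with $c_1=2^{-1/2}$ and $c_q=2^{q/2-1}\omega_{q-2}$ for $q\geq2$. Square this, integrate against $d\bv=2^{q/2-1}\omega_{q-1}r^{q/2-1}\,dr$, and note that $2^{q/2-1}\omega_{q-1}c_q^2=\gamma_q$.
\end{proof}

\subsection{General purpose lemma}

\begin{lem}
\label{lem:lambda}
Let $J$ be bounded and measurable on $[0,\infty)$, with $J(r)=O(r^{-p})$ at infinity for every $p$. Then, as $h\to0$,
\[
\lambda_{h,q}(J)=\lambda_q(J)-\frac{q-2}{4}\lambda_q(rJ)\,h^2+O(h^4).
\]
Under \ref{a2}, this applies to $L$ and $L^2$. Moreover, the variable $\rho$ in (\ref{eq:step}) converges, in law and with all moments of positive order, to a variable $\rho_0$ with density proportional to $L(r)r^{q/2-1}$. In particular, $\E\rho\to b_q(L)$.
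\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lambda}]
On $[0,h^{-2}]$, use $(1-h^2r/2)^{q/2-1}=1-\frac{q-2}4h^2r+O(h^4r^2)$. On $[h^{-2},2h^{-2}]$, the weight in $\lambda_{h,q}$ has integral $O(h^{-q})$, while $J=O(h^p)$ for every $p$. The parts of $\lambda_q(J)$ and $\lambda_q(rJ)$ beyond $h^{-2}$ are also $O(h^p)$ for every $p$. This proves the expansion.

Under \ref{a2}, $r^pL(r)\leq p\int_0^\infty L(t)t^{p-1}\,dt<\infty$ for every integer $p\geq1$. The expansion therefore applies to $J=uL$ whenever $u$ is bounded and measurable, or is a positive power of $r$. For such $u$,
\[
\E u(\rho)=\frac{\lambda_{h,q}(uL)}{\lambda_{h,q}(L)}\longrightarrow\frac{\lambda_q(uL)}{\lambda_q(L)}=\E u(\rho_0).\qedhere
\]
\end{proof}

\end{document}
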